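# A Superlinearly Convergent Newton Scheme for Singular Optimal Controls of Bounded Variation, without Commutativity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A smooth terminal cost $J$ is minimized for a control-affine system with a free endpoint and controls in a compact convex set $U\subset\mathbb R^m$. The optimal control $\xi$ may have singular arcs, and the control vector fields need not commute. In this setting Newton's method can be repelled from a global minimizer at which $J$ grows quadratically in Goh's norm. With Goldstein's step lengths it can converge only linearly.

Fast local convergence is restored by adding a multiple of the total variation to the Newton model, with a weight computed from the predicted decrease. Suppose that $\xi$ has bounded variation, and that $J$ grows quadratically in Goh's norm among nearby controls whose variation is not much larger than that of $\xi$. Then, from all sufficiently close starting points of this kind, the values converge R-superlinearly, and so do the controls in $L^1$. No information on the switching structure is used. If $\xi$ is piecewise $C^{1,1}$, an R-order of at least $13/12$ is attained.

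The subproblems are solved globally on a small fixed trust region and may be nonconvex. When the second variation at the extremal $\xi$ is coercive in Goh's norm on the whole space, a variant with strictly convex subproblems also converges R-superlinearly.

## 1. Introduction

Let $U\subset\mathbb R^m$ be compact and convex with diameter $L>0$, and let $\Omega$ be the set of measurable functions $u:[0,1]\to U$. Consider the problem

$$\min_{u\in\Omega}J(u),\qquad J(u)=\phi(x_u(1)),\tag{P}$$

where $x_u$ solves

$$\dot x=f_0(t,x)+\sum_{i=1}^m u_i(t)f_i(x),\qquad x(0)=x^0.\tag{1.1}$$

Throughout, the data are $C^\infty$ in $x$, the field $f_0$ and its $x$-derivatives are continuous in $(t,x)$, and the trajectories $x_u$, $u\in\Omega$, remain in one compact set. Running costs that are affine in $u$ can be included as state variables.

Hughes [1] analyzed the schemes $u_{n+1}=u_n+\omega_n(\hat u_n-u_n)$, with Goldstein step lengths $\omega_n$, in which $\hat u_n$ minimizes over $w\in\Omega$ the functional

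$$Q(M_n,u_n,w)=J'(u_n)(w-u_n)+\tfrac12M_n[w-u_n,w-u_n].\tag{1.2}$$

Newton's method corresponds to $M_n=J''(u_n)$. The fast rates in [1], like those of Dunn [2], require $J$ or its Taylor approximation to grow like a power of the distance from a minimizer $\xi$. For suitable bang-bang controls this holds in $L^1$.

Singular arcs lie outside this $L^p$ theory. Suppose that $\xi$ stays away from the boundary of $U$ on some interval. Adding ever faster oscillations of fixed amplitude there keeps $\|u-\xi\|_p$ away from zero, while $J(u)\to J(\xi)$. Growth therefore fails in every $L^p$, with every exponent.

The appropriate norm comes from the transformation of Goh [3]. For $d\in L^\infty$ put

$$Id(t)=\int_0^td(s)\,ds,\qquad \|d\|^2=\int_0^1|Id(t)|^2dt+|Id(1)|^2.\tag{1.3}$$

Here $|\cdot|$ is the Euclidean norm, and $L^p$ norms will always carry a subscript. Let $V(u)$ be the essential total variation of $u$ on $(0,1)$ with respect to $|\cdot|$. The main hypothesis of this paper is that $V(\xi)<\infty$ and, for some $\gamma,\rho_0>0$,

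$$J(u)-J(\xi)\ge\gamma\|u-\xi\|^2\quad\text{if }u\in\Omega,\ \ \|u-\xi\|\le\rho_0,\ \ V(u)\le V(\xi)+\rho_0.\tag{G}$$

For such $\xi$, condition (G) will be seen to follow from the same growth on an $L^1$ neighborhood. It also follows from the second order condition

$$J'(\xi)(u-\xi)\ge0\quad\forall u\in\Omega,\qquad J''(\xi)[d,d]\ge2\gamma\|d\|^2\quad\forall d\in L^\infty.\tag{C}$$

The earlier work closest to this paper is as follows. Dmitruk [4] proved that coercivity in the norm (1.3) suffices for a weak minimum at a totally singular extremal. For a minimum in the $L^1$ sense with several inputs, the third variation must also be considered [5]. Aronna, Bonnans, Dmitruk and Lotito [6] treated bang-singular extremals, with a sufficient condition for one input.

On the algorithmic side, Aronna, Bonnans and Martinon [7] proved local quadratic convergence of a shooting method with several inputs. That method takes the sequence of bang and singular arcs as given. Felgenhauer [8], [9] studied stability and a Newton-type method for a scalar control of bang-singular-bang form.

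Vanishing $L^2$ penalties for singular problems go back to Jacobson, Gershwin and Lele [10]. Total variation penalties were used by Caponigro, Ghezzi, Piccoli and Trélat [11] to regularize chattering, and by Atkins, Aghaee, Martcheva and Hager [12] to suppress numerical oscillations. These works do not give a superlinear rate for noncommuting inputs with unknown arc structure.

The purpose of this paper is to obtain such a rate. Fix $\rho>0$ and $\theta\in(0,\frac12)$, and let

$$T(u)=\{w\in\Omega:\ \|w-u\|\le\rho,\ V(w)\le V(u)+\rho\}.$$

Starting from $u_0\in\Omega$ with $V(u_0)<\infty$, and writing $Q_n=Q(M_n,u_n,\cdot)$, the *penalized scheme* (PS) computes

$$\Delta_n=-\min_{w\in T(u_n)}Q_n(w),\tag{1.4a}$$

$$\varepsilon_{n+1}=\varepsilon_n^{1-\theta}\Delta_n^{\theta},\qquad \varepsilon_0=\Delta_0^{1/2},\tag{1.4b}$$

$$u_{n+1}\in\arg\min_{w\in T(u_n)}\{Q_n(w)+\varepsilon_{n+1}V(w)\}.\tag{1.4c}$$

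It stops if $\Delta_n=0$. The sets $T(u_n)$ are convex and compact in $L^2$, so the minima exist whenever $M_n$ is continuous on $L^2$. The penalty plays a role similar to that of smoothing in the Nash–Moser iteration [13].

In Chapter 2 the third variation is shown to be small along directions that are locally close to a line. Chapter 3 gives two problems satisfying (C) and (G) on which Newton's method fails to converge superlinearly. In Chapter 4 a bound on the total variation is shown to force the collinearity required in Chapter 2, even across jumps of $\xi$. This yields a second order Taylor estimate in Goh's norm.

Chapter 5 contains the main theorem. Under (G), for small $\rho$, the (PS) with $M_n=J''(u_n)$ converges locally and R-superlinearly. If $\xi$ is piecewise $C^{1,1}$, accuracy $\varepsilon$ is reached in $O(\log\log(1/\varepsilon))$ steps. Chapter 6 provides positive definite operators $M_n$ under condition (C).

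## 2. General Estimates

The letter $C$ denotes constants depending only on the problem and, from Chapter 4 on, on $\xi$ and the fixed parameters. After a cutoff, the data may be assumed to have compact support in $x$. Then $J$ is $C^\infty$ on $L^\infty$, and it is continuous on $\Omega$ in the $L^1$ topology.

If $d\in\Omega-\Omega$, then $y=Id$ is $L$-Lipschitz and $y(0)=0$. Hence $\|y\|_2^2\ge\|y\|_\infty^3/(3L)$, and

$$\|Id\|_\infty\le C\|d\|^{2/3}.\tag{2.1}$$

The derivatives of $J$ will be expressed through the Volterra expansion (see [14]). Fix $u\in\Omega$, let $\Phi_t$ be the flow of (1.1), and put $\psi=\phi\circ\Phi_1$. For $c\in\mathbb R^m$ define

$$f(c)=\sum_ic_if_i,\qquad g_t(c)=(\Phi_t')^{-1}\,f(c)\circ\Phi_t,$$

where the prime denotes the Jacobian in $x$. Vector fields are regarded as differential operators. Only finitely many $x$-derivatives at $x^0$ enter below, and bounds on vector fields refer to these derivatives. In this sense $\psi$, $g_t$ and $\dot g_t$ are bounded, and $g_t$ is Lipschitz in $t$, uniformly in $u\in\Omega$.

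Let $X_t=g_t(d(t))$. Then $x_{u+\lambda d}(t)=\Phi_t(\zeta(t))$, where $\dot\zeta=\lambda X_t(\zeta)$ and $\zeta(0)=x^0$. Repeated use of the fundamental theorem of calculus on $\psi(\zeta(1))$ gives

$$J^{(k)}(u)[d,\dots,d]=k!\int_{0<t_1<\dots<t_k<1}(X_{t_1}\cdots X_{t_k}\psi)(x^0)\,dt_1\cdots dt_k.\tag{2.2}$$

With $y=Id$, integration by parts yields

$$\int_0^tX_s\,ds=g_t(y(t))+A_t,\qquad\int_t^1X_s\,ds=B_t-g_t(y(t)),\tag{2.3}$$

where

$$A_t=-\int_0^t\dot g_s(y(s))\,ds,\qquad B_t=g_1(y(1))-\int_t^1\dot g_s(y(s))\,ds.$$

Both $A_t$ and $B_t$ are bounded by $C\|d\|$. Their time derivatives are bounded by $C|y(t)|$.

For an integer $N\ge4$, let $W_j=[(j-1)/N,(j+1)/N]$, $1\le j\le N-1$. Call $d$ *$(N,\eta)$-collinear* if for each $j$ there is a unit vector $b_j$ such that

$$\operatorname{dist}(d(t),\mathbb Rb_j)\le\eta\qquad\text{for a.e. }t\in W_j.$$

**Lemma 2.1.** *If $u\in\Omega$ and $d\in L^\infty$ is $(N,\eta)$-collinear, then*

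$$|J'''(u)[d,d,d]|\le C\,(\eta+N\|Id\|_\infty)\,\|d\|^2.$$

*Proof.* For $z,c\in\mathbb R^m$ put

$$h(t,z,c)=\big((g_t(z)+A_t)\,g_t(c)\,(B_t-g_t(z))\,\psi\big)(x^0).$$

By (2.2) and (2.3),

$$J'''(u)[d,d,d]=6\int_0^1h(t,y(t),d(t))\,dt.$$

The function $h$ is linear in $c$ and is a polynomial of degree at most two in $z$, with coefficients Lipschitz in $t$. Let $\nu(t)=|y(t)|+\|d\|$. For $|z|\le|y(t)|$ and $|c|\le1$,

$$|h|+|\partial_th|\le C\nu(t)^2,\qquad|\nabla_zh|\le C\nu(t).$$

Fix $j$, write $b=b_j$, and let $z^\perp$ denote the component of $z$ orthogonal to $b$. Define

$$P_j(t,z)=\int_0^{\langle b,z\rangle}h(t,z^\perp+sb,b)\,ds.$$

Then $\langle\nabla_zP_j(t,z),b\rangle=h(t,z,b)$. Since $|z^\perp+sb|\le|z|$ in the integral, at $z=y(t)$ one has

$$|P_j|+|\partial_tP_j|\le C\|y\|_\infty\nu(t)^2,\qquad|\nabla_zP_j|\le C\nu(t)^2.$$

The component of $d(t)$ along $b$ cancels in the difference

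$$h(t,y,d)-\frac{d}{dt}P_j(t,y(t))=h(t,y,d^\perp)-\langle\nabla_zP_j,d^\perp\rangle-\partial_tP_j.$$

On $W_j$ this difference is therefore bounded by $C(\eta+\|y\|_\infty)\nu^2$.

Choose a piecewise linear partition of unity $\{\chi_j\}$ on $[0,1]$, with $\chi_j$ supported in $W_j$ and $\sum_j|\dot\chi_j|\le2N$. Multiply by $\chi_j$, integrate by parts, and sum over $j$. Since $P_j(0,0)=0$,

$$\Big|\int_0^1h(t,y,d)\,dt\Big|\le C(\eta+N\|y\|_\infty)\int_0^1\nu^2dt+C\|y\|_\infty\nu(1)^2.$$

Both $\int_0^1\nu^2dt$ and $\nu(1)^2$ are at most $4\|d\|^2$. QED

**Remark 2.1.** The form $h(t,z,dz)$ is generally not closed. This obstruction underlies the third order conditions in [5]. The proof only needs a primitive in one direction, and such a primitive always exists.

## 3. Newton's Method

Let $m=2$ and let $U$ be the unit disk. With $y=Iu$, put

$$\mathcal A(u)=\int_0^1(y_1u_2-y_2u_1)\,dt,$$

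and let $\mathcal A(u,w)$ be the associated symmetric bilinear form. On $\Omega$ one has $|\mathcal A(u)|\le\|u\|$.

Polynomials in $\|u\|^2$ and $\mathcal A(u)$ are terminal costs for Brockett's nonholonomic integrator with one extra state:

$$\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=x_1u_2-x_2u_1,\quad\dot x_4=x_1^2+x_2^2,\qquad x(0)=0.$$

The Newton subproblems below have solutions, because their objectives are weakly continuous on the weakly compact set $\Omega$.

For $0<s<\frac12$, a *loop of radius $s$* is a control $w$ whose primitive moves at unit speed as follows. It goes radially from $0$ to the circle of radius $s$, runs around that circle until time $1-s$, and returns radially to $0$. Thus

$$\|w\|\le s,\qquad\mathcal A(w)=\pm s(1-2s),\tag{3.1}$$

with the sign determined by the orientation.

**Theorem 3.1.** *Let $J(u)=\frac12\|u\|^2+8\mathcal A(u)^2$. Then $\xi=0$ is the global minimizer and satisfies (C) and (G). Nevertheless, if $\mathcal A(u_0)\ne0$, every Newton sequence with unit steps contains an iterate with $\|u_n\|>1/128$.*

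*Proof.* The first assertion follows from $J\ge\frac12\|\cdot\|^2$, $J'(0)=0$ and $J''(0)[d,d]=\|d\|^2$.

Let $\alpha=\mathcal A(u)$ with $0<|\alpha|\le1/128$. The second order Taylor polynomial of $d\mapsto\mathcal A(u+d)^2$ is $(\alpha+2\mathcal A(u,d))^2+2\alpha\mathcal A(d)$. Substituting $d=w-u$ gives

$$J(u)+Q(J''(u),u,w)+8\alpha^2=\tfrac12\|w\|^2+32(\mathcal A(u,w)-\alpha)^2+16\alpha\mathcal A(w).\tag{3.2}$$

Take a loop $w$ of radius $s=16|\alpha|\le\frac18$ with $\alpha\mathcal A(w)<0$. Rotating the plane through the angle $\pi$ reverses the sign of $\mathcal A(u,w)$, so some rotation of the loop has $\mathcal A(u,w)=0$. For that loop, (3.2) is at most

$$\tfrac12s^2+32\alpha^2-\tfrac34s^2=-32\alpha^2.$$

Any minimizer $\hat u$ therefore satisfies $16\alpha\mathcal A(\hat u)\le-32\alpha^2$, so $|\mathcal A(\hat u)|\ge2|\alpha|$. Hence $|\mathcal A(u_n)|$ at least doubles at each step until it exceeds $1/128$. Finally, $\|u_n\|\ge|\mathcal A(u_n)|$. QED

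The starting points in this theorem form an open dense subset of $\Omega$ in $L^1$. They include smooth controls arbitrarily close to $\xi$ in every $C^k$ norm.

Goldstein's rule with parameter $\delta\in(0,\frac12)$, as used in [1], selects $\omega_n=1$ whenever

$$J(u_n)-J(\hat u_n)\ge\delta\,J'(u_n)(u_n-\hat u_n).\tag{3.3}$$

**Theorem 3.2.** *Let $m=4$, let $U$ be the product of two unit disks, and let*

$$J(v,v')=\tfrac12\|v\|^2+\tfrac12\|v'\|^2+\lambda\mathcal A(v)\mathcal A(v'),\qquad0<\lambda<\sqrt{1-2\delta}.$$

*Then $\xi=0$ is the global minimizer and satisfies (C) and (G). If $u_0=(v,0)$ with $\mathcal A(v)\neq0$ and $\|v\|$ sufficiently small, Newton's method with Goldstein's rule satisfies $\|u_{n+1}\|/\|u_n\|\to\lambda$.*

*Proof.* One has $J\ge\frac{1-\lambda}2\|\cdot\|^2$, $J'(0)=0$ and $J''(0)[d,d]=\|d\|^2$.

At $(v,0)$, with $\alpha=\mathcal A(v)$, the second order Taylor polynomial is

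$$\tfrac12\|w\|^2+\tfrac12\|w'\|^2+\lambda\alpha\mathcal A(w').$$

Its minimizers have the form $(0,w')$. Put $s=\lambda|\alpha|$. Comparison with a loop of radius $s$ gives

$$\tfrac12\|w'\|^2-s|\mathcal A(w')|\le-\tfrac12s^2+2s^3.$$

Since $|\mathcal A(w')|\le\|w'\|$, both $t=\|w'\|$ and $t=|\mathcal A(w')|$ satisfy $\frac12t^2-st\le-\frac12s^2+2s^3$, that is,

$$|t-s|\le2s^{3/2}.\tag{3.4}$$

For small $\|v\|$ it follows that $\mathcal A(w')\ne0$ and $\|w'\|^2\le(1-2\delta)\|v\|^2$.

The two sides of (3.3) are $\frac12(\|v\|^2-\|w'\|^2)$ and $\delta\|v\|^2$, so the unit step is taken. The argument now repeats with the two components exchanged. Thus $u_n\to0$, and (3.4) gives the stated limit. QED

## 4. Taylor's Formula near a Control of Bounded Variation

From now on $\xi\in\Omega$ and $V(\xi)<\infty$. Functions of bounded variation are taken to be right continuous. The control $\xi$ is *piecewise $C^{1,1}$* if $[0,1]$ splits into finitely many intervals, in the interior of each of which $\xi$ has a Lipschitz derivative.

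For $N\ge4$ let $E_i=[(i-1)/N,i/N]$, so that $W_j=E_j\cup E_{j+1}$. Let $k_i$ be the symmetric triangular probability density on $E_i$, and put $\bar u_i=\int k_iu\,dt$. Since $|\dot k_i|=4N^2$ on $E_i$, integration by parts gives

$$\sum_i|\bar u_i-\bar\xi_i|\le4N^2\|u-\xi\|.\tag{4.1}$$

It follows that $\|u-\xi\|_1\le V(u-\xi)/N+4N\|u-\xi\|$. Choosing $N$ of order $\|u-\xi\|^{-1/2}$ yields

$$\|u-\xi\|_1\le C(1+V(u))\,\|u-\xi\|^{1/2},\qquad u\in\Omega.\tag{4.2}$$

Let $\Lambda_j$ be the length of the polygon through the points $\bar\xi_i$, $i\ne j,j+1$, taken in order. Put

$$\ell(N)=V(\xi)-\min_j\Lambda_j.$$

The length of a polygon is a convex function of its vertices. By Jensen's inequality, a polygon through averages of a function over successive disjoint intervals is no longer than the variation of that function. In particular $\ell(N)\ge0$.

**Lemma 4.1.** *One has $\ell(N)\to0$ as $N\to\infty$. If $\xi$ is piecewise $C^{1,1}$, then $\ell(N)\le C/N$.*

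*Proof.* Take a minimizing index $j$. Consider the step function equal to $\bar\xi_i$ on $E_i$ for $i\neq j,j+1$, and equal on $W_j$ to an adjacent retained value. Its variation is $\Lambda_j$, and its $L^1$ distance from $\xi$ is at most $(V(\xi)+2L)/N$. Lower semicontinuity of $V$ in $L^1$ proves the first assertion.

For the second, discard also the boundedly many cells that contain a break point. This can only shorten the polygon. On each remaining cell, $\bar\xi_i$ differs by $O(N^{-2})$ from the value of $\xi$ at the midpoint. An edge joining adjacent cells therefore falls short of the variation of $\xi$ between their midpoints by $O(N^{-2})$.

There are boundedly many other edges. For large $N$ each spans a time $O(1/N)$ containing at most one break point, so each falls short by $O(1/N)$. The variation before the first retained midpoint and after the last is also $O(1/N)$. Summing these losses proves the claim. QED

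**Lemma 4.2.** *Let $S_j$ be the segment joining $\bar\xi_{j-1}$ and $\bar\xi_{j+2}$. For $j=1$ or $j=N-1$, let $S_j$ consist of the one of these two points that is defined. Then, for every $u\in\Omega$ and a.e. $t\in W_j$,*

$$\frac1L\operatorname{dist}(u(t),S_j)^2\le V(u)-V(\xi)+\ell(N)+8N^2\|u-\xi\|.\tag{4.3}$$

*Proof.* Assume $V(u)<\infty$, and let $t$ be interior to $W_j$. The polygon through

$$\bar u_1,\dots,\bar u_{j-1},\ u(t),\ \bar u_{j+2},\dots,\bar u_N$$

has length at most $V(u)$. By (4.1), replacing every $\bar u_i$ by $\bar\xi_i$ changes its length by at most $8N^2\|u-\xi\|$.

If $1<j<N-1$ and $S_j=[p,q]$, the new length is $\Lambda_j+\kappa$, where

$$\kappa=|u(t)-p|+|u(t)-q|-|p-q|.$$

Thus $\kappa$ is at most the right side of (4.3).

Let $\pi$ be the point of $S_j$ nearest to $u(t)$, and put $s=|u(t)-\pi|$. Then $|u(t)-p|^2\ge s^2+|\pi-p|^2$. All these points lie in $U$, so

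$$|u(t)-p|-|\pi-p|\ge s^2/(2L).$$

Adding the corresponding inequality for $q$ gives $\kappa\ge s^2/L$. In the two end cases the new length is $\Lambda_j+s$, and $s\ge s^2/L$. QED

Define

$$\mu(e)=\inf_{N\ge4}\{\ell(N)+8N^2e\},\qquad D(u)=(V(u)-V(\xi))^++\mu(\|u-\xi\|).$$

The function $\mu$ is nondecreasing, $\mu(e)\ge e$, and $\mu(e)\to0=\mu(0)$ as $e\to0$. If $\xi$ is piecewise $C^{1,1}$, then

$$\mu(e)\le Ce^{1/3},\qquad0\le e\le1.\tag{4.4}$$

Since the left side of (4.3) is nonnegative, $V(u)-V(\xi)\ge-\mu(\|u-\xi\|)$. Consequently

$$\|u-\xi\|\le D(u),\qquad|V(u)-V(\xi)|\le D(u),\tag{4.5}$$

$$V(u)-V(\xi)\ge D(u)-2\mu(\|u-\xi\|).\tag{4.6}$$

By (4.2) and (4.5), $D(u_n)\to0$ exactly when $u_n\to\xi$ in $L^1$ and $V(u_n)\to V(\xi)$. This is strict convergence in the sense of [15]. That strict convergence straightens paths across jumps is familiar in connection with Reshetnyak's continuity theorem [15]. Lemma 4.2 is the quantitative form needed here.

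**Theorem 4.1.** *For all $u,w\in\Omega$ of bounded variation,*

$$|J(w)-J(u)-Q(J''(u),u,w)|\le C\,(D(u)+D(w))^{1/2}\,\|w-u\|^2.$$

*Proof.* Put $d=w-u$, $H=D(u)+D(w)$ and $e=\max\{\|u-\xi\|,\|w-\xi\|\}$. One may assume $e>0$. Choose $N$ with

$$\ell(N)+8N^2e\le2\mu(e)\le2H.$$

By Lemma 4.2, both $u(t)$ and $w(t)$ lie within $\sqrt{3LH}$ of $S_j$ for a.e. $t\in W_j$. Take $b_j$ parallel to $S_j$, or arbitrary if $S_j$ is a point. Since $\|d\|\le2e$ and $e$ is bounded,

$$d\text{ is }(N,\eta)\text{-collinear with }\eta=2\sqrt{3LH},\qquad N\|d\|^{2/3}\le CNe^{1/2}\le C\sqrt H.\tag{4.7}$$

The Taylor remainder equals $\frac16J'''(\tilde u)[d,d,d]$ for some $\tilde u$ on the segment from $u$ to $w$. Apply Lemma 2.1 together with (2.1) and (4.7). QED

**Corollary 4.1.** *Condition (G) holds for some $\gamma,\rho_0$ if and only if it holds, for some $\gamma,\rho_0$, with $J(u)-J(\xi)$ replaced by $Q(J''(\xi),\xi,u)$. In particular (C) implies (G). Condition (G) also holds if $J(u)-J(\xi)\ge\gamma\|u-\xi\|^2$ on an $L^1$ neighborhood of $\xi$ in $\Omega$.*

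*Proof.* On the set described in (G) one has $D(u)\le\rho_0+\mu(\rho_0)$. Apply Theorem 4.1 to the pair $\xi,u$ and decrease $\rho_0$. The last assertion follows from (4.2). QED

**Remark 4.1.** Closeness in $L^1$ alone would not suffice. Let $U$ be the unit disk and

$$J(u)=\tfrac12\|u\|^2+\lambda\int_0^1y_1^2u_2\,dt,\qquad y=Iu.$$

Then $\xi=0$ satisfies (C). Take a 1-Lipschitz curve $Y$ on $[0,1]$ with $Y(0)=Y(1)=0$ and $\int Y_1^2\dot Y_2\,dt<0$. Let $y(t)=sY(t/s)$ on $[0,s]$ and $y=0$ afterwards. Both terms of $J$ are proportional to $s^3$, while $\|u\|_1\le s$. For large $\lambda$, therefore, $\xi$ is not an $L^1$ local minimizer, although (G) holds.

**Remark 4.2.** Condition (C) imposes no switching structure. Let $\xi\in\Omega$ have bounded variation, suppose $f_1,\dots,f_m$ are linearly independent along $x_\xi$, and consider the tracking cost

$$J(u)=\int_0^1|x_u-x_\xi|^2dt+|x_u(1)-x_\xi(1)|^2.$$

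Here $J'(\xi)=0$. The linearized state $\zeta$ in the direction $d$ satisfies $\zeta(t)=f(Id(t))(x_\xi(t))+O(\int_0^t|Id|)$. Gronwall's inequality gives $\|d\|^2\le C(\|\zeta\|_2^2+|\zeta(1)|^2)$, which proves (C).

## 5. Convergence Rates for the Penalized Scheme

Approximate second derivatives are allowed in this chapter. Let $M_n=M(u_n)$, where each $M(u)$ is a continuous quadratic form on $L^2$. Assume that for some $a\in(0,\frac12]$,

$$\big|(M(u)-J''(u))[w-u,w-u]\big|\le C(D(u)+D(w))^a\big(\|u-\xi\|^2+\|w-\xi\|^2\big)\tag{5.1}$$

whenever $D(u),D(w)\le1$. For $M=J''$ this holds with $a=\frac12$.

Write $r(u)=J(u)-J(\xi)$ and $r_n=r(u_n)$.

**Theorem 5.1.** *Let $\xi\in\Omega$ have bounded variation and satisfy (G). Let (5.1) hold, and let $0<\theta<a$. For every sufficiently small $\rho>0$ there is a $\sigma>0$ with the following property. If $u_0\in\Omega$ and*

$$\|u_0-\xi\|\le\sigma,\qquad V(u_0)\le V(\xi)+\sigma,$$

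*then every sequence generated by the (PS) either terminates at $\xi$ or satisfies (i) and (ii).*

*(i) The variations converge, $V(u_n)\to V(\xi)$, and*

$$\frac{\varepsilon_{n+1}}{\varepsilon_n}\to0,\qquad0\le r_n=o(\varepsilon_n),\qquad\|u_n-\xi\|_1=o(\varepsilon_n^{1/4}).$$

*Thus the values and the controls converge R-superlinearly.*

*(ii) If $\xi$ is piecewise $C^{1,1}$, there are $C'<\infty$ and $q\in(0,1)$ such that*

$$r_n+\|u_n-\xi\|_1\le C'q^{\tau^n},\qquad\tau=1+\min\{a-\theta,\ \theta/5\}.$$

*For $M=J''$ and $\theta=5/12$ one has $\tau=13/12$.*

*Proof of (i).* By Theorem 4.1, (5.1) and (G), there are $K>0$ and $\beta\in(0,\frac1{12}]$, with $K(2\beta)^a\le\frac14$, such that $D(u),D(w)\le\beta$ implies $r(u)\ge\gamma\|u-\xi\|^2$ and

$$|r(w)-r(u)-Q(M(u),u,w)|\le K(D(u)+D(w))^a\,(r(u)+r(w)).\tag{5.2}$$

Let $\rho$ be small enough that $2\rho+\mu(2\rho)\le\beta$. Put

$$D_n=D(u_n),\qquad\mu_n=\mu(\|u_n-\xi\|),\qquad z_n=\frac{r_n}{\varepsilon_n}+D_n.$$

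*Step 1: the predicted decrease measures the error.* Suppose $D_n\le\rho$. By (4.5), $\xi\in T(u_n)$, and every $w\in T(u_n)$ has $D(w)\le\beta$. For these $w$, (5.2) gives $-Q_n(w)\le\frac54r_n-\frac34r(w)$. It also gives $-Q_n(\xi)\ge\frac34r_n$. Hence

$$\tfrac34r_n\le\Delta_n\le\tfrac54r_n.\tag{5.3}$$

In particular, the scheme stops at step $n$ if and only if $u_n=\xi$. Otherwise (1.4b) yields

$$\varepsilon_{n+1}\le\tfrac54z_n^\theta\,\varepsilon_n,\qquad\frac{r_n}{\varepsilon_{n+1}}\le\tfrac43z_n^{1-\theta}.\tag{5.4}$$

*Step 2: a recursion for $z_n$.* Suppose $z_n\le\rho$. Compare $u_{n+1}$ with $\xi$ in (1.4c), and apply (5.2) to both points. The result is

$$r_{n+1}+\varepsilon_{n+1}\big(V(u_{n+1})-V(\xi)\big)\le K(D_n+D_{n+1})^a(2r_n+r_{n+1}).$$

The coefficient of $r_{n+1}$ on the right is at most $\frac14$. Divide by $\varepsilon_{n+1}$ and use (4.6) and (5.4) to obtain

$$\tfrac34z_{n+1}\le2\mu_{n+1}+\tfrac83K(z_n^a+z_{n+1}^a)z_n^{1-\theta}.$$

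Therefore $z_{n+1}\le3\mu_{n+1}+4K(z_n^a+z_{n+1}^a)z_n^{1-\theta}$. By Young's inequality,

$$4Kz_{n+1}^az_n^{1-\theta}\le\tfrac12z_{n+1}+Cz_n^{(1-\theta)/(1-a)}.$$

Since $z_n\le1$ and $(1-\theta)/(1-a)\ge1+a-\theta$, there is a constant $K_1$ such that

$$z_{n+1}\le6\mu_{n+1}+K_1z_n^{1+a-\theta}.\tag{5.5}$$

Moreover, $\gamma\|u_{n+1}-\xi\|^2\le r_{n+1}\le\varepsilon_{n+1}z_{n+1}$, so

$$\mu_{n+1}\le\mu\big(\sqrt{\varepsilon_{n+1}z_{n+1}/\gamma}\,\big).\tag{5.6}$$

*Step 3: induction.* Choose $\bar z\in(0,\rho]$, and then $\bar\varepsilon>0$, so that

$$K_1\bar z^{\,a-\theta}\le\tfrac12,\qquad\tfrac54\bar z^{\,\theta}\le\tfrac12,\qquad6\mu\big(\sqrt{\bar\varepsilon/\gamma}\,\big)\le\tfrac12\bar z.$$

Suppose $z_n\le\bar z$ and $\varepsilon_n\le\bar\varepsilon$. Then $\varepsilon_{n+1}\le\varepsilon_n/2$ by (5.4). Since $\mu_{n+1}\le\beta\le\frac1{12}$, (5.5) first gives $z_{n+1}\le1$. Inserting this into (5.6) and using (5.5) again gives

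$$z_{n+1}\le6\mu\big(\sqrt{\varepsilon_{n+1}/\gamma}\,\big)+\tfrac12z_n\le\bar z.\tag{5.7}$$

To start the induction, note that $D_0\le\sigma+\mu(\sigma)$. By (4.2), $r_0\to0$ uniformly as $\sigma\to0$. If $u_0\ne\xi$, then (5.3) and $\varepsilon_0=\Delta_0^{1/2}$ bound both $\varepsilon_0$ and $r_0/\varepsilon_0$ by $2\sqrt{r_0}$. The induction hypotheses thus hold at $n=0$ when $\sigma$ is small.

It follows that $\varepsilon_n\to0$, and then (5.7) implies $z_n\to0$. The assertions of (i) now follow from (5.4), (4.5), and the bound $\|u_n-\xi\|_1\le Cr_n^{1/4}$ given by (4.2).

*Proof of (ii).* By (4.4), the growth inequality and Young's inequality,

$$6\mu_{n+1}\le C(\varepsilon_{n+1}z_{n+1})^{1/6}\le\tfrac12z_{n+1}+C\varepsilon_{n+1}^{1/5}.$$

Put $Z_n=\max\{z_n,\varepsilon_n^{1/5}\}$. Then (5.4) and (5.5) give

$$\varepsilon_{n+1}^{1/5}\le CZ_n^{1+\theta/5},\qquad z_{n+1}\le CZ_n^{1+\theta/5}+CZ_n^{1+a-\theta}.$$

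Since $Z_n\to0$, one has $Z_{n+1}\le CZ_n^\tau$ for large $n$. Hence $Z_n=O(q_1^{\tau^n})$ for some $q_1\in(0,1)$. Finally, $r_n\le Z_n^6$ and $\|u_n-\xi\|_1\le CZ_n^{3/2}$. QED

**Remark 5.1.** A starting point can be obtained without knowing $V(\xi)$. Suppose $\tilde u\in\Omega$ satisfies $\|\tilde u-\xi\|\le s\le\sigma/2$. Such a control may oscillate arbitrarily fast and need not be close to $\xi$ in $L^1$. Let $u_0$ solve the convex problem of minimizing $V$ over $\{w\in\Omega:\|w-\tilde u\|\le s\}$. Then $V(u_0)\le V(\xi)$ and $\|u_0-\xi\|\le\sigma$.

**Remark 5.2.** Minimax costs and exact penalties for endpoint constraints can be treated in the same way. Let $J=\Psi\circ F$, where the components of $F$ are finitely many smooth terminal costs and $\Psi$ is Lipschitz. Assume that this $J$ satisfies (G), and use the model

$$Q_n(u_n+d)=\Psi\big(F(u_n)+F'(u_n)d+\tfrac12F''(u_n)[d,d]\big)-J(u_n).$$

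Theorem 4.1, applied to each component of $F$, gives (5.2) with $a=\frac12$. The proof above uses no other property of the model except continuity, so Theorem 5.1 remains valid.

**Remark 5.3.** The order $13/12$ is not claimed to be sharp. It is lower than the order two of shooting [7], which presupposes the arc structure.

## 6. Convex Subproblems

The operators in the general scheme of [1] are nonnegative. Under (C), such operators are obtained by deleting one term from $J''(u)$.

Let $p_u$ be the costate, defined by

$$\dot p=-p\,\partial_x(f_0+f(u))(t,x_u),\qquad p(1)=\phi'(x_u(1)).$$

With $[X,Y]=XY-YX$, Goh's skew form is

$$G_u(t)(z,c)=p_u(t)\,[f(z),f(c)](x_u(t)).$$

Define

$$M(u)[d,d]=J''(u)[d,d]-\int_0^1G_u(t)(Id(t),d(t))\,dt.\tag{6.1}$$

**Lemma 6.1.** *If (C) holds, then $G_\xi\equiv0$. Moreover, $M(u)[d,d]\ge\frac\gamma2\|d\|^2$ for all $d\in L^\infty$ whenever $D(u)$ is sufficiently small.*

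*Proof.* The first part of the argument is Goh's transformation (cf. [3], [6]). By (2.2) and (2.3),

$$J''(u)[d,d]=2\int_0^1\big((g_t(y)+A_t)\,g_t(\dot y)\,\psi\big)(x^0)\,dt,\qquad y=Id.$$

Split $2g_t(y)g_t(\dot y)$ into a commutator and a symmetric part. The commutator contributes exactly the integral in (6.1). Integrate the other terms by parts, and use the fact that $\dot g_t(z)$ is the pullback of $[f_0+f(u(t)),f(z)]$ by $\Phi_t$. This gives

$$M(u)[d,d]=\int_0^1R_u(t,u(t))(y(t))\,dt+\mathcal K_u(y,y(1)),\tag{6.2}$$

where

$$R_u(t,c)(z)=p_u(t)\,\big[[f_0(t,\cdot)+f(c),f(z)],f(z)\big](x_u(t)),$$

$$\mathcal K_u(y,b)=\Big(\Big(g_1(b)^2+2A_1g_1(b)-2\int_0^1A_t\,\dot g_t(y(t))\,dt\Big)\psi\Big)(x^0).$$

Thus $M(u)$ extends to a bounded quadratic form on $\mathcal H=L^2\times\mathbb R^m$, in which the pairs $(Id,Id(1))$ are dense. The form $\mathcal K_u$ is compact, being the sum of a finite rank form and one with a bounded kernel.

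As $u\to\xi$ in $L^1$, the relevant derivatives of $\psi$ and $g_t$ converge uniformly, and those of $\dot g_t$ converge in $L^2$. Hence $\mathcal K_u\to\mathcal K_\xi$ in norm. Also, $R_u(t,c)$ is continuous in $t$, is affine in $c$, and tends to $R_\xi(t,c)$ uniformly on $[0,1]\times U$.

Take $y(t)=\chi(t)(z\cos kt+c\sin kt)$ with $\chi\in C_c^\infty(0,1)$. The integral in (6.1) at $u=\xi$ equals $k\int\chi^2G_\xi(z,c)\,dt$, while (6.2) stays bounded as $k\to\pm\infty$. Nonnegativity of $J''(\xi)$ therefore forces $G_\xi\equiv0$. Consequently $M(\xi)\ge2\gamma$ on $\mathcal H$.

Test this inequality with normalized indicator functions of shrinking intervals, multiplied by a fixed vector. These tend weakly to zero, so $R_\xi(t,\xi(t))\ge2\gamma$ for a.e. $t$. By continuity in $t$ and affinity in $c$,

$$R_\xi(t,c)\ge2\gamma-o(1)\qquad\text{for }t\in W_j,\ c\in S_j,$$

uniformly in $j$ as $N\to\infty$. Apply Lemma 4.2, first fixing $N$ large and then taking $D(u)$ small. It follows that

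$$R_u(t,u(t))\ge\gamma\quad\text{for a.e. }t.\tag{6.3}$$

If the last assertion of the lemma were false, there would be controls $u_k$ with $D(u_k)\to0$ and unit vectors $Y_k=(y_k,b_k)\in\mathcal H$ with $M(u_k)[Y_k,Y_k]<\gamma/2$. Pass to a subsequence with $Y_k\rightharpoonup Y=(y,b)$. Then $b_k\to b$. The matrices $R_{u_k}(t,u_k(t))$ are bounded and converge in measure to $R_\xi(t,\xi(t))$. Hence

$$M(u_k)[Y_k,Y_k]=M(\xi)[Y,Y]+\int_0^1R_{u_k}(t,u_k(t))(y_k-y)\,dt+o(1).$$

By (6.3) the right side is at least

$$2\gamma\|Y\|_{\mathcal H}^2+\gamma\|Y_k-Y\|_{\mathcal H}^2+o(1)\ge\gamma+o(1),$$

a contradiction. QED

**Lemma 6.2.** *If (C) holds, the forms (6.1) satisfy (5.1) with $a=\frac16$.*

*Proof.* Put $v=u-\xi$. In the integral equations for $x_u-x_\xi$ and $p_u-p_\xi$, the forcing terms are integrals of $v$ against Lipschitz functions. Integrate these by parts, and apply Gronwall's inequality forward for $x$ and then backward for $p$. This gives

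$$|x_u(t)-x_\xi(t)|+|p_u(t)-p_\xi(t)|\le C(|Iv(t)|+\|v\|).$$

Since $G_\xi=0$, it follows that

$$\|G_u\|_2\le C\|u-\xi\|.\tag{6.4}$$

Let $d=w-u\neq0$ and $y=Id$. Take $H$, $N$, $\eta$ and $b_j$ as in the proof of Theorem 4.1, noting that $H\le2$. On $W_j$, let $\perp$ denote the component orthogonal to $b_j$. Skew symmetry gives

$$|G_u(y,d)|\le|G_u|\,\big(\eta|y|+|y^\perp||d|\big).\tag{6.5}$$

The function $y^\perp$ is $\eta$-Lipschitz on $W_j$. Its maximum modulus $s$ there consequently satisfies

$$\tfrac14s^2\min\{s/(2\eta),\,1/N\}\le\|d\|^2.$$

With (4.7) this yields

$$s\le C\big(\eta^{1/3}\|d\|^{2/3}+N^{1/2}\|d\|\big)\le CH^{1/6}\|d\|^{2/3}.$$

Furthermore $V(d)\le2V(\xi)+2$. Integration by parts and (2.1) give

$$\|d\|_2^2\le\|y\|_\infty\,(V(d)+L)\le C\|d\|^{2/3}.$$

The last factor in (6.5) therefore has $L^2$ norm at most $CH^{1/6}\|d\|$. By (6.4) and the Cauchy–Schwarz inequality, the integral in (6.1) is bounded by $CH^{1/6}\|u-\xi\|\,\|w-u\|$. This implies (5.1). QED

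**Theorem 6.1.** *Let $\xi\in\Omega$ have bounded variation and satisfy (C). Use the forms (6.1) in the (PS), with $0<\theta<\frac16$. For every sufficiently small $\rho$ there is a $\sigma>0$ such that the conclusions of Theorem 5.1 hold with $a=\frac16$, and all subproblems (1.4a) and (1.4c) are strictly convex. If $\xi$ is piecewise $C^{1,1}$ and $\theta=5/36$, the R-order is at least $37/36$.*

*Proof.* Corollary 4.1 gives (G), and Lemma 6.2 gives (5.1), so Theorem 5.1 applies. In its proof $D(u_n)\le\bar z$ for all $n$, and $\bar z$ may be chosen small enough for Lemma 6.1 to apply. Each $Q_n$ is then strictly convex, while $V$ and $T(u_n)$ are convex. QED

Theorems 5.1 and 6.1 both apply to the two examples of Chapter 3, and to the tracking problems of Remark 4.2.
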